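# DIVERGENCE AND CONSISTENCY OF ADAPTIVELY CENSORED RLS ON FIXED DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptively censored recursive least squares (AC-RLS) saves computation by discarding data with small innovations. Can this destroy consistency when the linear model is correct, the noise is Gaussian, and the regressors are fixed in advance? It can. For every constant threshold there is a design of fixed dimension, with unbounded rows, on which least squares is strongly consistent while AC-RLS diverges almost surely. Dimension two suffices for large thresholds. If the dimension grows with the sample size, one coefficient can diverge even with bounded rows. Conversely, if the dimension is fixed and the rows exposed to censoring are bounded, AC-RLS is strongly consistent exactly when least squares is, and it is then asymptotically normal.

## 1. INTRODUCTION

Large regressions are often solved on a small part of the data. Random projections and leverage-score sampling do so with guarantees for every regression matrix [2]. AC-RLS was proposed in [1] as an alternative that retains a datum only if the current estimate predicts it poorly. Its error bounds in [1, 3] concern i.i.d. regressors. The decentralized analysis in [4] assumes bounded regressors with constant covariance, as well as linear growth of the retained Gram matrix.

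For ordinary least squares (LS), the fixed-design theory is complete: strong consistency holds exactly when the smallest Gram eigenvalue diverges [5, 6]. This condition is insufficient if the regressors depend on past noise [7]. Estimators that exploit the censoring intervals are studied in [8, 9], with [9] using bounded regressors and the stronger excitation condition of [7]. AC-RLS falls outside these results. It ignores the intervals, and its retained rows are selected by the noise, including their own.

The present work asks whether AC-RLS is consistent on every fixed design on which LS is. Under Gaussian noise, the answer is negative for every constant threshold. Censoring can make the true parameter an unstable equilibrium of the recursion. The answer becomes positive in fixed dimension when the tested rows have square-summable online leverage scores. This covers all bounded designs and needs no growth rate for the smallest eigenvalue.

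*Notation.* The symbols $\phi$ and $Q$ denote the standard normal density and upper tail, and $e_l$ is a coordinate vector. The $\sigma$-field $\mathcal F_n$ collects the past up to time $n$. Positive constants $c,C$ may change between lines. Pathwise $O(\cdot)$ bounds may involve random constants.

## 2. PROBLEM FORMULATION

Consider $y_n=x_n^T\theta_0+v_n$, with deterministic $x_n\in\mathbb R^p$ and i.i.d. $v_n\sim\mathcal N(0,\sigma^2)$. Rescale so that $\sigma=1$, and let $\Gamma_n:=\sum_{i\le n}x_ix_i^T$. AC-RLS starts from the LS estimate $\theta_K$ of the first $K$ data, with $P_K=\Gamma_K^{-1}$. For a threshold $\tau>0$ and $n>K$, it computes
$$k_n=\mathbb 1\{|y_n-x_n^T\theta_{n-1}|\ge\tau\},\qquad P_n^{-1}=P_{n-1}^{-1}+k_nx_nx_n^T,$$
$$\theta_n=\theta_{n-1}+k_nP_nx_n(y_n-x_n^T\theta_{n-1}).$$
These are iterations (8) of [1]. Put $k_n=1$ for $n\le K$ and $\delta_n:=\theta_n-\theta_0$. Since $\theta_n$ is the LS fit to the retained data,
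$$A_n:=P_n^{-1}=\sum_{i\le n}k_ix_ix_i^T,\qquad w_n:=A_n\delta_n=\sum_{i\le n}k_ix_iv_i.$$
The law of the errors therefore does not depend on $\theta_0$.

With $u_n:=x_n^T\delta_{n-1}$, one has $\mathbb E[k_n|\mathcal F_{n-1}]=\pi(u_n)$ and $\mathbb E[k_nv_n|\mathcal F_{n-1}]=-\chi(u_n)$, where
$$\pi(u):=Q(\tau-u)+Q(\tau+u),\qquad \chi(u):=\phi(\tau-u)-\phi(\tau+u).$$
Let $q:=2Q(\tau)$ and $\gamma:=2\tau\phi(\tau)<1$. Both functions are 1-Lipschitz, and
$$0\le\pi(u)-q\le Cu^2,\qquad |\chi(u)-\gamma u|\le Cu^2,\qquad u\chi(u)\ge0.$$

## 3. ADAPTIVE CENSORING ON FIXED DESIGNS

**Divergence.** The first result shows that a design can favor LS and still defeat AC-RLS.

**Proposition 1.** *Fix $\tau>0$ and $0\le\alpha<1/2$. There exist a dimension $p$, a constant $c>0$, and a design with $K=p$ and $\lambda_{\min}(\Gamma_n)\ge cn^{1-2\alpha}$ for $n\ge p$, such that for every $\theta_0$, almost surely,*
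$$\liminf_n n^{-\alpha}|\delta_{n,1}|\ge c,\qquad \liminf_n\frac1n\sum_{i\le n}(x_i^T\delta_n)^2\ge c.$$
*For every sufficiently large $\tau$, one can take $p=2$ for all sufficiently small $\alpha\ge0$.*

On this design, LS has root mean-square error $O(n^{\alpha-1/2})$ and mean prediction error $p/n$. The first $p$ rows can form any invertible matrix. By Fubini's theorem, the conclusion thus also holds for the customary start from the estimate $0$ and a given matrix $P\succ0$, for Lebesgue-almost every $\theta_0$.

The rows in Proposition 1 are unbounded. Bounded rows suffice if incidental parameters are allowed, as in the designs of Neyman and Scott [10].

**Proposition 2.** *Fix $\tau>0$ and $0\le\alpha<1/2$. There are integers $r,L$ such that, for every $J$, some design with $N=1+LJ$ rows of norm at most $C$ and $K=p=1+rJ$ has the following property. The first LS coefficient has variance at most $CN^{2\alpha-1}$, whereas $\Pr(|\delta_{N,1}|\ge cN^\alpha)\to1$ as $J\to\infty$.*

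The mechanism is as follows. A censored row certifies that an error is small, but leaves $P_n$ large. Many such events produce directions in which $P_n$ greatly overstates the error. A row that involves such a direction can select noise correlated with another error without correcting that error. Repeated selection then creates positive feedback.

**Consistency.** Allow the test to be applied only on a deterministic set $\mathcal E\subseteq\{K+1,K+2,\ldots\}$, with all other rows retained. Let $h_n:=x_n^T\Gamma_n^{-1}x_n$ be the online leverage score.

**Proposition 3.** *Fix $p$ and $\tau>0$. Assume $\lambda_{\min}(\Gamma_n)\to\infty$ and $\sum_{n\in\mathcal E}h_n^2<\infty$. Then $\theta_n\to\theta_0$ almost surely. There are deterministic matrices $C_n\preceq q^{-1}I$ such that the Prokhorov distance between the law of $\Gamma_n^{1/2}\delta_n$ and $\mathcal N(0,C_n)$ tends to zero. If all but finitely many rows are tested, then*
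$$\Gamma_n^{1/2}\delta_n\Rightarrow\mathcal N\Big(0,\frac{q+\gamma}{q(q+2\gamma)}I\Big).$$
*For $p=1$, almost sure convergence holds without the leverage condition.*

The leverage condition holds whenever the tested rows are bounded, because
$$h_n^2\le\|x_n\|^2\,\mathrm{tr}(\Gamma_{n-1}^{-1}-\Gamma_n^{-1}).$$
The eigenvalue condition is necessary. Without it, $\sum_n(a^Tx_n)^2<\infty$ for some $a\ne0$, and the data laws under $\theta_0$ and $\theta_0+a$ are equivalent. This yields a simple safeguard. If rows whose norm exceeds a fixed level are never censored, then AC-RLS is strongly consistent on exactly the same designs as LS.

Boundedness cannot be replaced by any growth condition. Given $\rho_n\to\infty$, insert zero rows into the design of Proposition 1 with $\alpha>0$. This achieves $\|x_n\|\le\rho_n$ for all large $n$ and preserves divergence.

Proposition 3 also applies, conditionally on the design, to i.i.d. regressors with finite nonsingular second moment. Indeed, $h_n=O(\|x_n\|^2/n)$ and $\sum_n\mathbb E\min(1,\|x_n\|^4/n^2)<\infty$. The limiting variance factor lies between the factors $1$ and $1/q$ that appear in [1, Prop. 2].

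The counterexamples are adversarial, and their constants are large. Whether $h_n\to0$ suffices for consistency, and whether $p=2$ can fail for small $\tau$, are not settled here.

## 4. PROOFS OF DIVERGENCE

**Blocks.** A *block* is a pair $f\in\mathbb R^L$, $Z\in\mathbb R^{L\times r}$ such that $f\notin\mathrm{range}(Z)$ and the first $r$ rows of $Z$ form an invertible diagonal matrix. The column $f$ multiplies the coefficient of interest, and $Z$, with rows $Z_i$, multiplies nuisance coefficients.

For $y\in\mathbb R^L$ and $\kappa\ge0$, define $S_\kappa(y)$ as follows. Start with $S=\{1,\ldots,r\}$. For $i=r+1,\ldots,L$, let $(t,\beta)$ minimize
$$t^2/\kappa+\sum_{l\in S}(y_l-tf_l-Z_l\beta)^2,$$
with $t=0$ if $\kappa=0$. Add $i$ to $S$ if $|y_i-tf_i-Z_i\beta|\ge\tau$.

For fixed $S$, each innovation is a nonzero linear form in $y$ that is continuous in $\kappa\ge0$. Hence $S_\kappa(-y)=S_\kappa(y)$, and for almost every $y$, $S_\kappa(y)=S_0(y)$ for all small $\kappa$.

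Two families of projectors $H_S$ will be used. One is the diagonal indicator matrix $D_S$ of $S$. The other is the orthogonal projector $\Pi_S$ onto $\{y:D_Sy=y,\ Z^Ty=0\}$. For either family, define the *gain*
$$g:=-\|f\|^{-2}\,\mathbb E\big[(f^TH_{S_0(v)}v)(f^Tv)\big],\qquad v\sim\mathcal N(0,I).$$
With $s_j:=j^{-\alpha}$ and independent standard Gaussian vectors $v^{(j)}$, consider the chain
$$z_j=s_jW_{j-1}/a_{j-1},\qquad \kappa_j=s_j^2/a_{j-1},\qquad S_j=S_{\kappa_j}(v^{(j)}-z_jf),$$
$$W_j=W_{j-1}+s_jf^TH_{S_j}v^{(j)},\qquad a_j=a_{j-1}+s_j^2f^TH_{S_j}f.\tag{1}$$

**Lemma 1.** *Suppose $g>\alpha/(1-2\alpha)$. There are $c,C>0$ such that, from any starting time and any state with $a>0$, almost surely $|z_j|\ge c$ and $cjs_j^2\le a_j\le Cjs_j^2$ for all large $j$.*

*Proof.* The argument follows the pattern of nonconvergence proofs for unstable equilibria [11].

Since $f^TH_Sf\le\|f\|^2$, one has $\liminf j\kappa_j\ge(1-2\alpha)/\|f\|^2$. With conditional probability at least $q^L$, the whole block is retained, and then $f^TH_Sf$ equals a positive constant. The martingale strong law gives $a_j\ge cjs_j^2$ eventually. This proves the bounds on $a_j$ and shows that $\limsup j\kappa_j\le C$.

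Equation (1) yields
$$z_{j+1}=\frac{s_{j+1}}{s_j}\big[z_j+\kappa_j\zeta(v^{(j)}-z_jf,\kappa_j)\big],\qquad \zeta(y,\kappa):=\frac{f^TH_{S_\kappa(y)}y}{1+\kappa f^TH_{S_\kappa(y)}f}.$$
As $|\zeta|\le\|f\|\|y\|$, almost surely $z_{j+1}-z_j=o(1+|z_j|)$.

The mean $F(z,\kappa):=\mathbb E\zeta(v-zf,\kappa)$ is odd in $z$. Differentiate the Gaussian density and apply dominated convergence. This shows that $\partial_zF$ is continuous at $(0,0)$, with value $g\|f\|^2$. The variance of $\zeta(v-zf,\kappa)$ is likewise continuous and positive there.

Call step $j$ *regular* if $j\ge j_0$, $|z_j|\le c_0$, and $\kappa_-\le j\kappa_j\le\kappa_+$. Take $\kappa_-$ slightly below $(1-2\alpha)/\|f\|^2$, with $\kappa_+,j_0$ large and $c_0$ small. Almost surely, every late step with $|z_j|\le c_0$ is regular. Since $s_{j+1}/s_j\ge1-\alpha/j$ and $g(1-2\alpha)>\alpha$, a regular step satisfies
$$z_{j+1}=\lambda_jz_j+\xi_j/j,\qquad 1+c/j\le\lambda_j\le C.$$
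Here $\lambda_j$ is determined by the past. Given the past, $\xi_j$ has mean zero, variance at least $c$, and fourth moment at most $C$.

Let $M_j$ be the sum of $\mathrm{sign}(z_i)\xi_i/i$ over regular $i<j$, with $\mathrm{sign}(0)=1$. This martingale converges, and at regular steps
$$|z_{j+1}|\ge|z_j|+c|z_j|/j+M_{j+1}-M_j.\tag{2}$$

Suppose $\liminf|z_j|<c_0$. By (2) and the bound on the increments, $|z_j|$ cannot cross a closed subinterval of $(0,c_0)$ downward infinitely often. So it converges, and all late steps are regular. Summing (2) gives $\sum_j|z_j|/j<\infty$, hence $z_j\to0$ and $|z_j|\le|M_\infty-M_j|$ eventually. It thus suffices to show that, for each $m$, the event
$$\Omega_m:=\{\text{every }j\ge m\text{ is regular and has }|z_j|\le|M_\infty-M_j|\}$$
is null.

Let $T$ be the first $j\ge m$ that is irregular or has $jz_j^2\ge\Lambda$. For $m\le j<T$, the conditional mean of $(j+1)z_{j+1}^2$ is at least $jz_j^2+c/j$. Also $(j+1)z_{j+1}^2\le C\Lambda+C\xi_j^2/j$, and the supremum of $\xi_j^2/j$ over regular steps is integrable by the fourth-moment bound. Optional stopping gives $\mathbb E\sum_{m\le j<T}1/j<\infty$, so $T<\infty$ almost surely.

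On $\Omega_m$ one has $\Lambda\le T(M_\infty-M_T)^2$, and the right side has mean at most $C$. Thus $\Pr(\Omega_m)\le C/\Lambda$ for every $\Lambda$. ∎

The next proofs use one observation about large rows. Relative to the LS fit on a *fixed* set of earlier rows with Gram matrix $A$, the innovation of a row $x$ is centered Gaussian with variance
$$1+x^TA^{-1}x\ge x_l^2/A_{ll}.\tag{3}$$
Take a union bound over the finitely many possible retained sets. A row is then retained with probability tending to one if its $l$th entry tends to infinity while the $l$th entries of the earlier rows stay fixed.

**Lemma 2.** *For every $\tau>0$ and either family $H_S$, there are blocks of arbitrarily large gain. For every sufficiently large $\tau$, some block with $r=1$ has positive gain for $H_S=D_S$.*

*Proof.* Fix integers $B\ge2$ and $M$. Use nuisance coordinates $0$ and $(i,l)$, for $i\le B$ and $l\le M^2$, and the following rows in order.

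| Group | Row of $Z$ | Entry of $f$ | Noise |
|---|---|---|---|
| (a) | $e_0$ | $1$ | $v_0$ |
| (b) | $e_{il}/M$ | $0$ | $v_{il}$ |
| (c) | $e_{il}$ | $0$ | $v'_{il}$ |
| (d) | $e_0+M^{-1}\sum_le_{il}$ | $B^{-1/2}$ | $v_i$ |

Groups (a) and (b) are the first $r$ rows, and $\|f\|^2=2$. Run the block with $\kappa=0$, and let $M\to\infty$.

After (b), coordinate $(i,l)$ has estimate $\beta_{il}=Mv_{il}$ and diagonal $P$-entry $M^2$. Its row in (c) is censored with probability asymptotic to $2\tau\phi(0)/M$. In that case $|\beta_{il}-v'_{il}|<\tau$, and the $P$-entry remains $M^2$. Otherwise, the update gives $\beta_{il}-v'_{il}=(Mv_{il}-v'_{il})/(1+M^2)$.

After (c), the differences $\beta_{il}-v'_{il}$ are therefore independent and symmetric, with variance $O(1/M)$. Hence
$$M^{-1}\sum_l\beta_{il}=\xi_i+o_P(1),\qquad \xi_i:=M^{-1}\sum_lv'_{il}\sim\mathcal N(0,1).$$
The variance that $P$ assigns to this combination, $\Sigma_i:=M^{-2}\sum_lP_{il,il}$, is at least the number of censored rows $(i,l)$. So $\Sigma_i\to\infty$ in probability.

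Earlier rows of (d) do not involve the coordinates $(i,\cdot)$. Row $i$ of (d) thus moves $\beta_0$ by at most $1/\Sigma_i$ times its innovation. By induction, $\beta_0=v_0+o_P(1)$ throughout (d). With probability tending to one, the retention indicator of row $i$ equals $k_i:=\mathbb 1\{|v_i-v_0-\xi_i|\ge\tau\}$.

Conditioning on $v_i-v_0-\xi_i\sim\mathcal N(0,3)$ gives
$$b:=-\mathbb E[k_iv_iv_0]=\frac{2\tau}{3\sqrt3}\,\phi(\tau/\sqrt3)>0.$$
Also $\mathbb E[k_iv_iv_j]=0$ for distinct $i,j\ge1$. Therefore, for $H_S=D_S$,
$$\lim_{M\to\infty}g=\tfrac12\big(b\sqrt B-1-\mathbb E[k_1v_1^2]\big)\ge\tfrac12(b\sqrt B-2),$$
which is arbitrarily large.

For $H_S=\Pi_S$, append a row $Re_l$ with zero $f$-entry for each nuisance coordinate $l$. As $R\to\infty$, all these rows are retained with probability tending to one, by (3). On that event $Z^TD_SZ\succeq R^2I$, so
$$\|(D_S-\Pi_S)f\|\le\|Z^TD_Sf\|/R=O(1/R).$$
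The gain thus converges to the $D_S$-gain of the original block.

For the last claim, let $f=(1,\ldots,1)^T$ and $Z=(1,\tau,\ldots,\tau)^T$, with entries indexed by $0,\ldots,m$ and $m=\lceil e^{\tau^2/200}\rceil$. Let $k_i$ now be the retention indicators of this block, and put
$$G:=\sum_{i\ge1}k_iv_i,\qquad \nu:=\mathbb E\sum_{i\ge1}k_i,\qquad b:=-\mathbb E[Gv_0].$$
The decisions are invariant under $v\mapsto v+tZ$, and so are independent of $Z^Tv$. This gives $\mathbb E[G\,Z^Tv]=\tau\nu$, that is, $\mathbb E[G\sum_{i\ge1}v_i]=\nu+b/\tau$. Consequently,
$$g\|f\|^2=b(1-1/\tau)-1-\nu.\tag{4}$$

Let $\tau\to\infty$. The event $\max_i|v_i|\le\tau/3$ fails with probability $o(m^{-2})$. On this event, once a row $i\ge1$ is retained, all later innovations are at most $(2\tau+1)/3<\tau$ in magnitude. Hence $\nu\le1+o(1)$. By Cauchy–Schwarz, $b=-\mathbb E[G'v_0]+o(1)$, where $G'$ is the first retained $v_i$ with $i\ge1$, or zero if there is none.

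With $u=\tau v_0$,
$$-\mathbb E[G'|v_0]=\frac{\chi(u)}{\pi(u)}\big[1-(1-\pi(u))^m\big],$$
which has the sign of $v_0$. For $0.92\le v_0\le0.95$, one has $m\pi(u)\ge mQ(0.08\tau)\to\infty$. On the same range, $Q(t)\le\phi(t)/t$ gives
$$\chi(u)/\pi(u)\ge\tfrac12(\tau-u)(1-e^{-2\tau u})\ge\tau/80.$$
Thus $b\to\infty$, and (4) is positive. ∎

**Proof of Proposition 2.** Take a block with $\Pi_S$-gain above $\alpha/(1-2\alpha)$. Use $J$ copies with disjoint nuisance coordinates and a common first coordinate. Copy $j$ has rows $(s_jf_i,Z_i)$. List first the row $e_1$, then the first $r$ rows of every copy, and then the remaining rows copy by copy. The first $p$ rows form an invertible matrix.

Let $d$ denote the error in the first coordinate, and suppose that copy $j$ has been reached. Minimize the LS cost over the nuisance coordinates of the other copies. Later copies contribute zero. The row $e_1$ and the earlier copies contribute $a_{j-1}d^2-2W_{j-1}d$ plus a constant, where $a_0=1$, $W_0=v_1$, and $H_S=\Pi_S$ in (1).

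The substitution $t=s_j(d-W_{j-1}/a_{j-1})$ shows that AC-RLS retains exactly $S_j$ from copy $j$. Hence $\delta_{N,1}=W_J/a_J=z_{J+1}/s_{J+1}$, and Lemma 1 applies. Without censoring, the variance is $(1+c\sum_{j\le J}s_j^2)^{-1}$. ∎

**Proof of Proposition 1.** Take a block with $D_S$-gain above $\alpha/(1-2\alpha)$, and let $p=r+1$. After $p$ linearly independent initial rows, list copies $j=1,2,\ldots$ with rows $(s_jf_i,R_jZ_i)$. All copies now share the same nuisance coordinates. The scales, chosen below, satisfy $R_j\ge4R_{j-1}$ and $R_0=1$. Since $[f\ Z]$ has full column rank, $\lambda_{\min}(\Gamma_n)\ge cn^{1-2\alpha}$.

Let $W_j$ and $a_j$ be the first entry of $w_n$ and the $(1,1)$ entry of $A_n$ at the end of copy $j$. They obey (1) with $H_S=D_S$, except that the actual retained set replaces $S_j$.

Fix the earlier scales and let $R_j\to\infty$. By (3), the first $r$ rows of copy $j$ are retained with probability tending to one. Write the error as $(d,\beta/R_j)$. Up to a constant, the cost of the data retained before copy $j$ converges to $a_{j-1}d^2-2W_{j-1}d$. Adding the first $r$ rows of the copy makes the limiting quadratic in $(d,\beta)$ strictly convex. The subsequent innovations therefore converge to those defining $S_j$, which almost surely differ from $\pm\tau$.

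Choose $R_j$ so large that the actual retained set differs from $S_j$ with probability at most $2^{-j}$. By Borel–Cantelli, $(W_j,a_j)$ follows (1) from some time on. Apply Lemma 1 to the chain started at each deterministic time. Since $\max_{i\le n}|v_i|=O(\sqrt{\log n})$, almost surely, for all large $j$ and all $n$ in copy $j$,
$$|w_{n,1}|\ge cjs_j,\qquad (A_n)_{11}\le Cjs_j^2.$$
Cauchy–Schwarz now gives the prediction bound:
$$\delta_n^T\Gamma_n\delta_n\ge\delta_n^TA_n\delta_n\ge w_{n,1}^2/(A_n)_{11}\ge cn.$$

For the parameter bound, write $\delta_n=(d,\beta)$. Every retained row satisfies $(x_i^T\delta_n)^2\le\sum_{l\le n}v_l^2=O(j)$. The first $r$ rows of copy $j-1$ give $R_{j-1}\|\beta\|=O(\sqrt j+s_j|d|)$. The retained rows of copy $j$ give the same bound for $|R_jZ_i\beta|$.

Because $\sum_{l<j}s_lR_l=O(s_jR_{j-1})$, the first row of $A_n\delta_n=w_n$ yields
$$cjs_j\le Cjs_j^2|d|+O\big(s_j\sqrt j+s_j^2|d|\big).$$
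Hence $|d|\ge c/s_j\ge cn^\alpha$ eventually. The statement for $p=2$ follows from the last block of Lemma 2. ∎

## 5. PROOF OF CONSISTENCY

Set $(q_n,\gamma_n)=(q,\gamma)$ on $\mathcal E$, and $(1,0)$ elsewhere. Let
$$B_n:=\sum_{i\le n}q_ix_ix_i^T,\qquad \ell_n:=x_n^TB_{n-1}^{-1}x_n,\qquad \tilde\ell_n:=x_n^TP_{n-1}x_n.$$
Since $B_n\succeq q\Gamma_n$, one has $\sum_{\mathcal E}\ell_n^2<\infty$ and, for any scalars $c_i$,
$$\Big\|B_n^{-1/2}\sum_{i\le n}c_ix_i\Big\|^2\le q^{-1}\sum_{i\le n}c_i^2.\tag{5}$$
If $\sum_ic_i^2<\infty$, the left side tends to zero. To see this, apply (5) to the tail and use $\lambda_{\min}(B_n)\to\infty$ for the initial terms.

**A linear reference.** Choose $n_0\ge K$ such that $\ell_n\le1$ for all $n\in\mathcal E$ with $n>n_0$. Let $\eta_n:=k_nv_n-\mathbb E[k_nv_n|\mathcal F_{n-1}]$, so that $|\eta_n|\le|v_n|+1$. Put $\hat w_n=0$ for $n\le n_0$, and afterward
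$$\hat w_n=F_n\hat w_{n-1}+x_n\eta_n,\qquad F_n:=I-\gamma_nx_nx_n^TB_{n-1}^{-1}.$$
Direct expansion gives $B_n=F_nB_{n-1}F_n^T+\omega_nx_nx_n^T$, where
$$\omega_n:=q_n+2\gamma_n-\gamma_n^2\ell_n\ge q_n+\gamma_n.$$
Define $\Phi_{n,i}:=B_n^{-1/2}F_n\cdots F_{i+1}$ and $b_{n,i}:=\Phi_{n,i}x_i$. Iterating this identity shows that $\|b_{n,i}\|^2\le\ell_i$ and
$$I=\Phi_{n,n_0}B_{n_0}\Phi_{n,n_0}^T+\sum_{n_0<i\le n}\omega_ib_{n,i}b_{n,i}^T.\tag{6}$$
By Burkholder's inequality, $\xi_n:=B_n^{-1/2}\hat w_n=\sum_ib_{n,i}\eta_i$ is bounded in $L^4$.

Moreover, $\Phi_{n,i}\to0$ for each fixed $i\ge n_0$. Indeed, along a solution of $z_n=F_nz_{n-1}$, the quantity $z_n^TB_n^{-1}z_n$ decreases at each step by at least $\gamma_n(x_n^TB_{n-1}^{-1}z_{n-1})^2$. These terms are summable, so (5) gives $B_n^{-1/2}z_n\to0$.

**The retained Gram matrix.** For $i\in\mathcal E$, let $d_i:=\pi(u_i)-q\ge0$. Then
$$A_n=B_n+M_n+\sum_{i\in\mathcal E,\,i\le n}d_ix_ix_i^T,\qquad M_n:=\sum_{i\in\mathcal E,\,i\le n}(k_i-\pi(u_i))x_ix_i^T.$$
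The process $U_n:=\|B_n^{-1/2}M_nB_n^{-1/2}\|_F^2$ satisfies $\mathbb E[U_n|\mathcal F_{n-1}]\le U_{n-1}+\ell_n^2\mathbb 1\{n\in\mathcal E\}$. It therefore converges almost surely.

By dominated convergence, $\mathbb EU_n\le\sum_{i\in\mathcal E,\,i\le n}(x_i^TB_n^{-1}x_i)^2\to0$. Thus $U_n\to0$, and eventually $A_n\succeq B_n/2$. In particular, $\tilde\ell_n\to0$ along $\mathcal E$.

**Comparison with the reference.** In this step, all sums run over $\mathcal E$. Let $\Delta_n:=w_n-\hat w_n$, and define
$$\hat u_n:=x_n^TB_{n-1}^{-1}\hat w_{n-1},\qquad \tilde u_n:=x_n^TP_{n-1}\hat w_{n-1},$$
$$t_n:=u_n-\tilde u_n=x_n^TP_{n-1}\Delta_{n-1},\qquad r_n:=\chi(\tilde u_n)-\gamma\hat u_n.$$
For $n>n_0$, the vector $\Delta_n$ is unchanged off $\mathcal E$. On $\mathcal E$,
$$\Delta_n=\Delta_{n-1}-g_nx_n,\qquad g_n:=\chi(t_n+\tilde u_n)-\chi(\tilde u_n)+r_n.$$
Eventually $\tilde u_n^2\le4\ell_n\|\xi_{n-1}\|^2$, so $\sum\tilde u_n^4<\infty$ almost surely.

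To bound $r_n$, put $\rho_{n,i}:=x_n^TB_{n-1}^{-1}x_i$. For $n\in\mathcal E$,
$$q\rho_{n,i}^2=(1+q\ell_n)\,x_i^T(B_{n-1}^{-1}-B_n^{-1})x_i,$$
so $\sum_{n>i}\rho_{n,i}^2\le C\ell_i$. The resolvent identity and (5) give, eventually,
$$(\tilde u_n-\hat u_n)^2\le C\|\xi_{n-1}\|^2\Big(m_n^2+\sum_{i<n}d_i^2\rho_{n,i}^2\Big),$$
where $m_n:=\|B_{n-1}^{-1/2}M_{n-1}B_{n-1}^{-1}x_n\|$. Burkholder's inequality gives $\|m_n\|_{L^4}^2\le C\sum_{i<n}\rho_{n,i}^2\ell_i$. Hence
$$\mathbb E\sum_n\|\xi_{n-1}\|^2m_n^2\le C\sum_i\ell_i^2<\infty.$$

Next, $\Lambda_i:=\sum_{n>i}\rho_{n,i}^2\|\xi_{n-1}\|^2$ satisfies $\|\Lambda_i\|_{L^2}\le C\ell_i$ by Minkowski's inequality. Thus $\sum\Lambda_i^2<\infty$ almost surely, and $\sum\Lambda_i\tilde u_i^2<\infty$ by Cauchy–Schwarz. Using $d_i^2\le2t_i^2+2\tilde u_i^2$ and $|r_n|\le C\tilde u_n^2+|\tilde u_n-\hat u_n|$, we obtain
$$\sum_{n\le N}r_n^2\le O(1)+C\sum_{n\le N}\Lambda_nt_n^2,\qquad \Lambda_n\to0.\tag{7}$$

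Now let $V_n:=\Delta_n^TP_n\Delta_n$ and $\beta_n:=V_{n-1}-\mathbb E[V_n|\mathcal F_{n-1}]$, for $n>n_0$. Off $\mathcal E$, $\beta_n\ge0$. On $\mathcal E$, the matrix inversion lemma gives
$$\beta_n=2g_nt_n-\tilde\ell_ng_n^2+\pi(u_n)\frac{(t_n-\tilde\ell_ng_n)^2}{1+\tilde\ell_n}.$$

Choose $t_0>0$ so that $\chi$ increases on $[-2t_0,2t_0]$. For $|a|\le t_0$ and all $t$,
$$t[\chi(t+a)-\chi(a)]\ge-|a|t^2/t_0.$$
This follows from monotonicity when $|t|\le t_0$, and from $t\chi(t+a)\ge0$ otherwise. Since $\tilde u_n\to0$, $\tilde\ell_n\to0$, and $|g_n|\le|t_n|+|r_n|$, eventually $\beta_n\ge\frac q2t_n^2-Cr_n^2$. By (7), the partial sums of all the $\beta_n$ are at least $\frac q4\sum_{n\le N}t_n^2-O(1)$.

Finally, $V_n$ plus these partial sums is a martingale, and the partial sums are predictable. Stop just before they fall below a fixed level, as in [12]. This shows that the martingale converges wherever they are bounded below. Since $V_n\ge0$, they are then also bounded above. Therefore, almost surely,
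$$\sum t_n^2<\infty,\qquad \sum g_n^2<\infty,\qquad \sum u_n^4<\infty.\tag{8}$$

**Asymptotic normality.** By (5) and (8), $B_n^{-1/2}\Delta_n\to0$. Since $U_n\to0$ and $d_i\to0$, also $B_n^{-1/2}A_nB_n^{-1/2}\to I$. Hence $B_n^{1/2}\delta_n=\xi_n+o_P(1)$.

Off $\mathcal E$, $\eta_i=v_i$ is exactly standard Gaussian. Along $\mathcal E$, the conditional variances of $\eta_i$ converge boundedly to $q+\gamma$. Furthermore, $\max_{i\in\mathcal E}\|b_{n,i}\|\to0$, because $\|b_{n,i}\|^2\le\ell_i$ and $\Phi_{n,i}\to0$.

Lindeberg's replacement argument now shows that the characteristic function of $\xi_n$ differs by $o(1)$ from that of $\mathcal N(0,\Xi_n)$, where
$$\Xi_n:=\sum_{n_0<i\le n}(q_i+\gamma_i)b_{n,i}b_{n,i}^T.$$
By (6), $\Xi_n\preceq I$, and $\Xi_n\to\frac{q+\gamma}{q+2\gamma}I$ if $\mathcal E$ is cofinite. The distributional claims follow with $C_n=\Gamma_n^{1/2}B_n^{-1/2}\Xi_nB_n^{-1/2}\Gamma_n^{1/2}$. In particular, $\delta_n\to0$ in probability.

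**Almost sure convergence.** Let $\mathbb Q$ be the law under which each $k_n$ is Bernoulli$(q_n)$ and independent of the past, while $v_n$ keeps its conditional law given the past and $k_n$. For $n\in\mathcal E$, the one-step likelihood ratio has conditional second moment $1+d_n^2/(q(1-q))$ under $\mathbb Q$.

By (8), $\sum d_n^2<\infty$ almost surely under the original law. Stopping before this sum exceeds a fixed level bounds the likelihood ratio in $L^2$. Hence the original law is absolutely continuous with respect to $\mathbb Q$, as in [13].

Under $\mathbb Q$, condition on the entire sequence $(k_n)$ and delete the censored rows. The matrices $P_n$ become deterministic. Only sequences with $\tilde\ell_n\to0$ along $\mathcal E$ need be considered. With $\mu_n:=\gamma_n/q$, each retained row satisfies
$$v_n=\zeta_n-\mu_nu_n,\qquad \zeta_n=\eta'_n+r'_n.$$
Here the $\eta'_n$ are martingale differences with bounded fourth moments, and $|r'_n|\le Cu_n^2\mathbb 1\{n\in\mathcal E\}$.

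Regard the recursion as a linear system with input $\zeta$, and put $\epsilon_n:=(v_n-u_n)/\sqrt{1+\tilde\ell_n}$. Note that $v_n=[\zeta_n+\mu_n(v_n-u_n)]/(1+\mu_n)$. The RLS energy identity and convexity give, once $\mu_n\tilde\ell_n\le1/2$,
$$\delta_n^TA_n\delta_n-\delta_{n-1}^TA_{n-1}\delta_{n-1}=v_n^2-\epsilon_n^2\le\frac{\zeta_n^2-\epsilon_n^2/2}{1+\mu_n}.$$
So, from a deterministic time on, the linear map from the initial state and $\zeta$ to $\epsilon$ is bounded in $\ell^2$. Also $\delta_n-\delta_{n-1}=c_n\epsilon_n$, where $c_nc_n^T=P_{n-1}-P_n$, so $\sum\|c_n\|^2<\infty$.

Split $\delta_n$ by linearity. On the event $\sum_{\mathcal E}u_n^4<\infty$, the part driven by the initial state and $r'$ converges by Cauchy–Schwarz. For the part driven by $\eta'$, the operator bound and Burkholder's inequality bound the fourth moment of its increment over $(m,n]$ by
$$C\Big(\sum_{m<i\le n}\|c_i\|^2\Big)^2.$$
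Móricz's inequality [14] states that such a bound on all increments implies the same bound, up to a constant, for the maximal increment. This part therefore converges almost surely; the device is that of lacunary systems [15]. By absolute continuity and (8), $\delta_n$ converges almost surely under the original law, and its limit must be zero.

**Dimension one.** Let $\varrho_n:=x_n^2/(A_{n-1}+x_n^2)\ge h_n$. Expanding the update, and using $u\chi(u)\ge0$ and $\pi\ge q$, gives
$$\mathbb E[\delta_n^2+P_n/q\mid\mathcal F_{n-1}]\le\delta_{n-1}^2+P_{n-1}/q-q\varrho_n\delta_{n-1}^2.$$
Thus $\delta_n^2$ converges and $\sum_nh_n\delta_{n-1}^2<\infty$. Since $\Gamma_n\to\infty$ forces $\sum_nh_n=\infty$, the limit is zero. ∎
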